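# The Value of Sharing a Sample in Federated Zeroth-Order Optimization: A Tight Tradeoff in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained nonsmooth nonconvex stochastic optimization in which clients report only function values. A client may spend its queries on independent samples, or it may evaluate one sample along many directions. The best Euclidean rates are attained with two evaluations per sample. We show that this fails in general norms, and we determine the worst-case cost of every level of sharing. If a sample may be evaluated at $Q+1$ points, then for every norm on $\mathbb R^n$, every closed convex constraint set and arbitrary client distributions, an $(\eta,\epsilon)$-stationary point can be found with
$$\widetilde O\left(\frac{n^2}{\min\{Q,n\}}\cdot\frac{L^2\Delta}{\eta\,\epsilon^3}\right)$$
evaluations. Here $L$ is the Lipschitz constant and $\Delta\ge\eta\epsilon$ bounds the initial gap. In high dimension, we construct one norm for which this bound is optimal up to logarithms, for all $Q$ and against all adaptive randomized methods. Independent sample–direction pairs can therefore be worse than shared samples by a factor of nearly $n$.

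## I. Introduction

In federated optimization, $M$ clients jointly solve
$$\min_{x\in\mathcal X} f(x):=\sum_{i=1}^M p_if_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi),\tag{1}$$
where the weights $p_i>0$ sum to one and $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex. The sample functions may be nonsmooth and nonconvex, and only their values can be observed. Regularity and stationarity are measured in an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The maximum norm, for example, is natural for box-constrained adversarial perturbations.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $Z$ for a standard Gaussian vector. We assume $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Related Work

Dang and Li [1] study (1) in the Euclidean norm with two sampling schemes. FedZOO shares a minibatch among many directions, while FedVRZO draws a new sample for each direction. For a smoothed gradient mapping, they obtain query bounds of orders $\epsilon^{-6}$ and $\epsilon^{-4}$, respectively. Their comparison favors independent pairs, in line with the Euclidean convex theory of Duchi et al. [2].

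Kornowski and Shamir [4] combined two-point estimates with the online-to-nonconvex conversion [3] and obtained a linear dependence on $n$. Buzaglo and Kornowski [5] extended this rate to constraints. Zhang et al. [6] proved a corresponding lower bound in a bounded-query model. These results are Euclidean. For convex problems in $\ell_q$ geometries, Janz et al. [7] analyze two-point estimators and leave a gap between upper and lower bounds when $q>2$.

**Table I.** Dimension factor multiplying $L^2\Delta/(\eta\epsilon^3)$, up to logarithms.

| Approach | Norm | Constraints | Evaluations per sample | Factor |
|---|---|---|---|---|
| [4] | Euclidean | no | 2 | $n$ |
| [5] | Euclidean | yes | 2 | $n$ |
| [5] with John's theorem | any | yes | 2 | $n^{5/2}$ |
| Corollary 1 (upper bound) | any | yes | $Q+1$ | $n^2/\min\{Q,n\}$ |
| Theorem 2 (lower bound) | one norm for all $Q$ | not needed | $Q+1$ | $n^2/\min\{Q,n\}$ |

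We use several established ideas. Compressed sensing was applied to zeroth-order optimization under sparsity assumptions in [8], [9]. Random truncation of a telescoping sum is the debiasing method of [10]. Our outer loop is the constrained conversion of [5], and our inner loop is continuous exponential weights [11]. Lemma 1 is related to the dual Sudakov problem studied in [12], and Lemma 2 is a version of Dorronsoro's estimate [13]. The lower bound uses soft covering [14] and a sequence of hidden directions, as in [15].

### B. Motivation

The estimators in [1]–[5] are linear in the observations. Several differences of the same sample, however, measure the same gradient and can be decoded nonlinearly. The comparison in [1] thus leads to a question about all algorithms: how many evaluations can be saved by sharing each sample among $Q$ directions?

### C. Main Contributions

1. We give a multilevel method, FedMLZO, with dimension factor $n^2/\min\{Q,n\}$ in every norm. It requires no sparsity, smoothness, convexity or similarity between clients.
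2. We prove a lower bound that matches it jointly in $n,Q,L,\Delta,\eta$ and $\epsilon$, up to logarithms. The bound already holds for identical clients and no constraints.
3. The hard norm does not depend on $Q$. On one problem class, the optimal cost therefore decreases like $1/Q$ over the whole range $1\le Q\le n$.

### D. Organization

Section II defines the oracle and the stationarity measure. Section III presents the algorithm. Section IV states the upper and lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Shared Samples

A *$Q$-sharing method* may draw independent samples from any client. It may evaluate each sample function at no more than $Q+1$ points. The points are chosen adaptively, and evaluations of different samples may be interleaved. The method sees the exact function values and nothing else about the samples. Independent sample–direction pairs correspond to $Q=1$.

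### B. Clarke Stationarity and the Local Gap

Let $\partial f$ be the Clarke subdifferential. Let $\partial_\eta f(x)$ be the convex hull of all $\partial f(y)$ with $\|y-x\|\le\eta$. This set is compact.

**Definition 1 (Local gap).** For $x\in\mathcal X$, put
$$\operatorname{gap}_\eta(x):=\min_{g\in\partial_\eta f(x)}\ \max_{y\in\mathcal X,\ \|y-x\|\le\eta}\frac{\langle g,x-y\rangle}{\eta}.$$
The point $x$ is $(\eta,\epsilon)$-stationary if $\operatorname{gap}_\eta(x)\le\epsilon$.

This is the local Frank–Wolfe gap of [5], divided by the radius. Let $N_{\mathcal X}$ denote the normal cone, and set $\operatorname{res}_\eta(x):=\min\{\|v\|_*:v\in\partial_\eta f(x)+N_{\mathcal X}(x)\}$.

**Proposition 1 (Gap and normal cone).** We have $\operatorname{gap}_\eta\le\operatorname{res}_\eta$, with equality if $\mathcal X=\mathbb R^n$, and the two have the same zeros. If $\operatorname{gap}_\eta(x)\le\epsilon$, then $\operatorname{res}_{2\eta}(x')\le2\epsilon$ for some $x'\in\mathcal X$ with $\|x'-x\|\le\eta/2$.

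*Proof.* The first assertions follow from the definitions of the normal cone and the dual norm. For the last one, let $g$ attain the gap. Let $x'$ minimize $\langle g,y\rangle+2\epsilon\|y-x\|$ over $y\in\mathcal X$ with $\|y-x\|\le\eta$. Then $2\epsilon\|x'-x\|\le\langle g,x-x'\rangle\le\epsilon\eta$, so the ball constraint is inactive. The optimality condition and $g\in\partial_{2\eta}f(x')$ give the claim. ∎

Without constraints, Definition 1 is therefore the usual Goldstein criterion.

## III. Federated Zeroth-Order Algorithm

Replacing $F_i(x,\xi)$ by $F_i(\eta x,\xi)/(L\eta)$ reduces the problem to $L=\eta=1$. By John's theorem, we choose coordinates in which
$$\|x\|\le|x|\le\sqrt n\,\|x\|.\tag{2}$$
We also replace $Q$ by $\min\{Q,n\}$. The parameters are integers $K\ge1$ and $T\ge Q$, and a radius $0<\rho\le1/4$. Set
$$\delta=(nT)^{-4},\quad \ell=\log(1/\delta),\quad \Theta=Cn^4\delta^{-3},\quad \alpha=c\,\ell^{-4}\sqrt{Q/T}.\tag{3}$$

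### A. Server Geometry

The server keeps a log-concave probability measure $\mu_t$ on a convex set of $\|\cdot\|$-diameter at most one. Let $y_t$ be its mean, and define
$$\Sigma_t=\operatorname{Cov}(\mu_t)+\frac{I}{n+2},\qquad G_t=\{\Sigma_t^{1/2}g:\|g\|_*\le1\}.\tag{4}$$
Let $\nu_t$ be the law of $\Sigma_t^{-1/2}(y-y_t+u)$, where $y\sim\mu_t$ and $u\sim\operatorname{Unif}(\mathbb B)$ are independent. This law is log-concave and isotropic, meaning centered with identity covariance. Lemma 1 below assigns to it an auxiliary norm $\|\cdot\|_{\nu_t}$.

### B. FedMLZO

Given a point $w$, draw a client $i$ with probability $p_i$ and one sample $\xi\sim\mathcal D_i$. Put $H=F_i(\cdot,\xi)$. Draw $z\sim\operatorname{Unif}(w+\rho\mathbb B)$, and let $h=(\rho/n)e^{-U}$ with $U\sim\operatorname{Unif}[0,\Theta]$. The client's response to $a\in\mathbb R^n$ is the scalar
$$s(a)=\frac{|v|}{h}\Bigl[H\Bigl(z+h\frac{v}{|v|}\Bigr)-H(z)\Bigr],\qquad v=\Sigma_t^{1/2}a.\tag{5}$$

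Let $J$ be the largest integer with $2^J-1\le Q$, and let $m_j=2^{j-1}$. For $1\le j\le J$, let $A_j$ be an independent $m_j\times n$ standard Gaussian matrix. Let $s_j$ be the vector of responses to its rows. Starting from $b_0=0$, define
$$\begin{aligned}
\tilde b_j&=b_{j-1}+m_j^{-1}A_j^\top(s_j-A_jb_{j-1}),\\
b_j&\in\arg\min\{\|b-\tilde b_j\|_{\nu_t}: b\in G_t,\ \|A_jb-s_j\|_\infty\le\delta\}\quad(j<J),\\
b_J&=\tilde b_J.
\end{aligned}\tag{6}$$
If the feasible set is empty, take $b_j=0$.

Only one increment of this sequence is used. Independently choose level $j$ with probability $2^{-j}$, compute $b_1,\dots,b_j$, and return
$$\widehat g_t=2^j(b_j-b_{j-1}).\tag{7}$$
Return zero with the remaining probability $2^{-J}$. Also return zero if (7) has $\|\cdot\|_{\nu_t}$-norm above $C_\star\ell^3$, where $C_\star$ is a large absolute constant.

Level $j$ takes $2^j\le Q+1$ evaluations. The expected number of evaluations is therefore only $J$.

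**Algorithm 1 (FedMLZO).** Start from $x_0\in\mathcal X$. For $k=0,\dots,K-1$:

1. Let $\mu_1$ be uniform on $Y=\{y\in\mathcal X:\|y-x_k\|\le1/2\}$, relative to its affine hull.
2. For $t=1,\dots,T$:
   - Draw $w_t$ uniformly from the segment $[x_k,y_t]$.
   - Compute $\widehat g_t$ at $w_t$ by (5)–(7), and set $d_t=\Sigma_t^{-1/2}\widehat g_t$.
   - Set $\mu_{t+1}(dy)\propto e^{-\alpha\langle d_t,y\rangle}\mu_t(dy)$.
3. Draw $x_{k+1}$ uniformly from $y_1,\dots,y_T$.

Return $x_R$, where $R$ is independent and uniform on $\{0,\dots,K-1\}$.

All selections are made measurably. In particular, the auxiliary norms can be taken from a countable dense family at the cost of changing constants.

## IV. Convergence Analysis

### A. Common Conditions

**Assumption 1.** Almost surely, each $F_i(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb R^n$ with respect to $\|\cdot\|$. Each $F_i(x_0,\xi)$ is integrable, and $f(x_0)-\inf_{\mathcal X}f\le\Delta$.

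Fix the norm, the set $\mathcal X$, the point $x_0$ and the parameters. Let $\mathcal N_Q$ be the least worst-case expected number of evaluations among $Q$-sharing methods that guarantee $\mathbb E\operatorname{gap}_\eta\le\epsilon$ under Assumption 1. Write $\lambda=\log(2nL/\epsilon)$.

### B. Auxiliary Results

The first lemma shows that an isotropic log-concave measure has a nearly Gaussian Laplace transform on a large convex set. The decoder (6) keeps the updates inside this set.

**Lemma 1 (Subgaussian region).** Let $\nu$ be a compactly supported isotropic log-concave measure on $\mathbb R^n$. Put $\Lambda_\nu(r)=\log\int e^{\langle r,x\rangle}d\nu$ and $\ell_0=\log(2n)$. There is a norm $\|\cdot\|_\nu$ such that
$$n^{-1/2}|r|\le\|r\|_\nu\le C|r|,\qquad \mathbb E\|Z\|_\nu\le C\ell_0,\tag{8}$$
and
$$\Lambda_\nu(r)\le C\ell_0^2|r|^2\quad\text{whenever }\|r\|_\nu\le c/\ell_0.\tag{9}$$

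The second lemma shows that, at a random scale, differences of one nonsmooth sample are nearly linear measurements of one vector. Write $H_h(x)=\mathbb EH(x+hu)$ with $u\sim\operatorname{Unif}(\mathbb B)$.

**Lemma 2 (Differences at a random scale).** Let $H$ be $1$-Lipschitz for $|\cdot|$, and draw $z,h$ as in Section III-B. For every $v$ with $|v|=1$,
$$\mathbb E\Bigl(\frac{H(z+hv)-H(z)}h-\langle\nabla H_h(z),v\rangle\Bigr)^2\le\frac{Cn^3}{\Theta}.$$

*Proofs.* See Appendix A.

### C. Convergence Analysis of FedMLZO

Let $\bar f(w)=\mathbb Ef(w+\rho u+hu')$, where $u,u'\sim\operatorname{Unif}(\mathbb B)$ and $h$ are independent. This function is continuously differentiable, and $|\bar f-f|\le2\rho$.

**Lemma 3 (Sampling error).** Conditionally on the history and on $w_t$,
$$\mathbb E|\widehat g_t|^2\le C\ell^6\frac nQ,\qquad \bigl|\mathbb E\widehat g_t-\Sigma_t^{1/2}\nabla\bar f(w_t)\bigr|\le Cn\ell^3\sqrt\delta .$$

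**Theorem 1 (Stationarity bound).** Under Assumption 1 with $L=\eta=1$,
$$\mathbb E\operatorname{gap}_1(x_R)\le\frac{2(\Delta+4\rho)}K+\frac{C\ell^5n}{\sqrt{QT}}.$$

**Corollary 1 (Complexity of FedMLZO).** For every norm, every $\mathcal X$, every $Q\ge1$ and $0<\epsilon\le L$,
$$\mathcal N_Q\le C\lambda^{11}\,\frac{n^2}{\min\{Q,n\}}\,\frac{L^2}{\epsilon^2}\Bigl(1+\frac{\Delta}{\eta\epsilon}\Bigr).$$

*Proofs.* See Appendix B.

### D. Sampling Efficiency

The lower bound rests on noise that is bounded in the dual norm but looks like a much larger Gaussian vector to a limited number of measurements.

**Lemma 4 (Bounded noise that appears Gaussian).** Let $m\ge2$ and $0<\delta\le1/m$. There is a norm $\|\cdot\|_\sharp\ge|\cdot|$ on $\mathbb R^m$ with the following properties.

(a) $\mathbb P(\|Z\|_\sharp\ne|Z|)\le m\delta$.

(b) For every integer $1\le P\le m$, there are a symmetric random vector $\zeta$ of dual norm at most $2$ and a number $\sigma>0$ with
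$$\frac{c}{P\log(1/\delta)}\le\sigma^2\le1.$$
For every randomized procedure making at most $P$ adaptive linear measurements, the transcripts on $\zeta$ and on $\sigma Z$ are within total variation distance $4\delta$.

**Theorem 2 (Lower bound for every sharing level).** Suppose that
$$\epsilon\le cL,\qquad \Delta\ge C\eta\epsilon,\qquad n\ge\frac{\Delta}{\eta\epsilon}\,\lambda.$$
There is a norm on $\mathbb R^n$ such that, with $\mathcal X=\mathbb R^n$ and for every $Q\ge1$,
$$\mathcal N_Q\ge\frac c{\lambda^2}\,\frac{n^2}{\min\{Q,n\}}\,\frac{L^2\Delta}{\eta\epsilon^3}.$$
This holds even when all clients have the same distribution.

*Proofs.* See Appendix C.

**Remark 1 (Independent pairs and shared samples).** For this norm, Corollary 1 and Theorem 2 give $\mathcal N_1/\mathcal N_Q=\widetilde\Theta(Q)$ for all $Q\le n$. No method based on independent pairs avoids the factor $n^2$, whatever variance reduction it uses.

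**Remark 2 (Scope).** The results count function evaluations. The server computations are not claimed to be efficient. The step $h$ can be exponentially small, so exact values matter. Assumption 1 bounds the sample Lipschitz constants almost surely, whereas [1] bounds their second moments. With constraints, the algorithm controls the local gap but does not compute the point $x'$ of Proposition 1.

## V. Conclusion

We determined, up to logarithms, how the worst-case query complexity of nonsmooth nonconvex stochastic optimization in high-dimensional normed spaces depends on sample sharing. Full sharing recovers the Euclidean rate in every norm. Sharing among only $Q$ directions costs an extra factor $n/Q$ in the worst case. We leave open efficient implementations and the exact tradeoff for specific norms, such as the spectral norm.

## Appendix A: Proofs of Auxiliary Results

We use the following known facts.

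- **(F1)** If $W$ is isotropic and log-concave in $\mathbb R^n$ and $N$ is a seminorm, then $c\ell_0^{-1}\mathbb EN(Z)\le\mathbb EN(W)\le C\ell_0\mathbb EN(Z)$. See [17, Theorem 1.5 and Corollary 1.6]. The upper comparison is due to [16].
- **(F2)** A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is at most $C^d(\det\Sigma)^{-1/2}$ [18].
- **(F3)** For an $m\times n$ standard Gaussian matrix $A$ and a bounded set $S$, with probability at least $1-2e^{-t^2}$,
$$\sup_{r\in S}\bigl||Ar|-\sqrt m|r|\bigr|\le C\Bigl(\mathbb E\sup_{r\in S}\langle Z,r\rangle+t\sup_{r\in S}|r|\Bigr).$$
See [19].
- **(F4)** Marginals and convolutions preserve log-concavity. A halfspace containing the mean of a log-concave probability measure has mass at least $1/e$. In the isotropic case, $\Lambda_\nu(r)\le C|r|^2$ for $|r|\le c$. See [20].

### Proof of Lemma 1

Let $\Lambda^*$ be the convex conjugate of $\Lambda_\nu$. For $q\ge1$, put $S_q=\{u:\Lambda^*(u)\le q\}$. Each $u\in S_q$ lies in the interior of the support of $\nu$. It is therefore the mean of an exponential tilt $\nu_u$, which is log-concave and has relative entropy $D(\nu_u\|\nu)=\Lambda^*(u)\le q$.

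*Step 1: a tilt expands few directions.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\operatorname{Cov}(\nu_u)$. Let $E$ be spanned by the first $d$ eigenvectors. Write $e^{-\phi}$ for the marginal density of $\nu$ on $E$. Let $\pi$ be the marginal of $\nu_u$ on $E$, with differential entropy $\mathsf h(\pi)$.

Jensen's inequality and the Gaussian entropy bound give $\phi(0)\le\int\phi e^{-\phi}\le Cd$. By convexity,
$$\int e^{-\phi/2}\le e^{\phi(0)/2}\int e^{-\phi(x/2)}dx\le e^{Cd}.$$
Gibbs' inequality now gives $\mathsf h(\pi)\le\frac12\int\phi\,d\pi+Cd$. Data processing and (F2) yield
$$q\ge\int\phi\,d\pi-\mathsf h(\pi)\ge \mathsf h(\pi)-Cd\ge\frac12\sum_{j\le d}\log\frac{\lambda_j}{C_0}$$
for an absolute $C_0\ge1$. Take $d$ to be the number of eigenvalues above $eC_0$. Then
$$d\le2q,\qquad \prod_{j\le d}\lambda_j\le e^{Cq}.\tag{10}$$

*Step 2: a small-ball bound.* Let $V$ be a finite set of Euclidean unit vectors. Put $\|x\|_V=\max_{v\in V}|\langle v,x\rangle|$ and $R=C\ell_0\sqrt{q+\log(2\#V)}$. We claim that
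$$\nu\{x:\|x-u\|_V\le R\}\ge e^{-C_1q}\qquad(u\in S_q),\tag{11}$$
where $C_1$ does not depend on $V$.

Write a sample of $\nu_u$ as $u+\Sigma^{1/2}W$, and let $\Pi$ denote orthogonal projection. By (F1),
$$\mathbb E\|\Pi_{E^\perp}\Sigma^{1/2}W\|_V\le C\ell_0\sqrt{\log(2\#V)}.$$
Also $\mathbb E|\Pi_EW|^2=d$. By a volume comparison and (10), the ellipsoid $\{\Sigma^{1/2}w:w\in E,\ |w|^2\le10d\}$ is covered by $3^d\prod_{j\le d}\sqrt{10\lambda_j}\le e^{C_2q}$ Euclidean balls of radius $\sqrt d$. Markov's inequality therefore gives a set $\Omega$ with $\nu_u(\Omega)\ge0.8$ that is covered by $e^{C_2q}$ cells of $\|\cdot\|_V$-diameter at most $R$.

Set $C_1=C_2+20$ and
$$B=\bigl\{w:\nu\{x:\|x-w\|_V\le R\}\ge e^{-C_1q}\bigr\}.$$
This set is convex by (F4). A cell that meets $\Omega\setminus B$ has $\nu$-mass below $e^{-C_1q}$, so $\nu(\Omega\setminus B)\le e^{-20q}$. Data processing for this event gives
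$$\nu_u(\Omega\setminus B)\le\frac{q+\log2}{20q}\le0.1.$$
Hence $\nu_u(B)\ge0.7>1-1/e$. By separation and (F4), the mean $u$ lies in $B$. This proves (11).

*Step 3: covering $S_q$.* Take any $\lfloor e^{C_1q}\rfloor+1$ distinct points of $S_q$, and let $V$ consist of their normalized differences. Then $R\le C\ell_0\sqrt q$. By (11), two of the corresponding sets intersect, so their centers are within Euclidean distance $2R$. Thus $S_q$ has a Euclidean $C\ell_0\sqrt q$-net with at most $e^{C_1q}$ points.

*Step 4: chaining.* Let $i_*=\lceil\log_2n\rceil$. Since $\Lambda^*$ is convex and vanishes at zero, the sets $2^{-i}S_{2^i}$ decrease with $i$. By Step 3, they have nets $\mathcal M_i$ of radius $C\ell_02^{-i/2}$ and size at most $e^{C_12^i}$. By (F4), $S_1\subseteq C\mathbb B$, so we may take $\mathcal M_0=\{0\}$.

Let $V_i$ consist of the normalized nonzero differences between points of $\mathcal M_i$ and $\mathcal M_{i-1}$. Define
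$$\|r\|_\nu=n^{-1/2}|r|+\sum_{i=1}^{i_*}2^{-i/2}\|r\|_{V_i}.$$
Since $\mathbb E\|Z\|_{V_i}\le C2^{i/2}$, this norm satisfies (8).

For $j\le i_*$ and $u\in S_{2^j}$, telescope $2^{-j}u$ through its nearest points in $\mathcal M_0,\dots,\mathcal M_j$. This gives
$$\langle u,r\rangle\le C_3\ell_0\bigl(2^{j/2}|r|+2^j\|r\|_\nu\bigr).$$
Suppose $\|r\|_\nu\le1/(2C_3\ell_0)$. Let $j\ge0$ be least with $2^{j/2}\ge2C_3\ell_0|r|$. By (8), $j\le i_*$. Hence $\langle u,r\rangle\le2^j$ on $S_{2^j}$.

If $2^j<\Lambda^*(u)<\infty$, apply this inequality to $2^ju/\Lambda^*(u)\in S_{2^j}$ to obtain $\langle u,r\rangle\le\Lambda^*(u)$. Consequently,
$$\Lambda_\nu(r)=\sup_u[\langle u,r\rangle-\Lambda^*(u)]\le2^j\le1+C\ell_0^2|r|^2.$$
This proves (9) for $|r|\ge c$, and (F4) covers the remaining case. ∎

### Proof of Lemma 2

Translate and scale so that $w=0$, $H(0)=0$ and $\rho=1$. Multiply $H$ by an $n$-Lipschitz cutoff that equals one on $(1+1/n)\mathbb B$ and vanishes outside $(1+2/n)\mathbb B$. This leaves the error in the lemma unchanged. The product $\widetilde H$ satisfies
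$$\int|\nabla\widetilde H|^2\le Cn^2\operatorname{vol}(\mathbb B).$$

Let $\chi$ be the characteristic function of $\operatorname{Unif}(\mathbb B)$. As a function of $z$, the error is obtained from $\widetilde H$ by the Fourier multiplier
$$M_h(\omega)=h^{-1}(e^{ih\langle\omega,v\rangle}-1)-i\langle\omega,v\rangle\chi(h\omega).$$
We have $|\chi(\omega)-1|\le|\omega|$, and the divergence theorem gives $|\chi(\omega)|\le n/|\omega|$. Therefore
$$|M_h(\omega)|\le2\min\{h|\omega|^2,n/h\},\qquad \int_0^\infty|M_h(\omega)|^2\frac{dh}h\le4n|\omega|^2.$$
The law of $h$ is bounded by $dh/(\Theta h)$, and that of $z$ by $dz/\operatorname{vol}(\mathbb B)$. Plancherel's identity completes the proof. ∎

## Appendix B: Proofs for FedMLZO

### Proof of Lemma 3

We drop the index $t$. The vector $y-y_t+u$ that defines $\nu$ has norm at most $2$. By (2) and (F1),
$$G\subseteq2\mathbb B,\qquad\operatorname{tr}\Sigma\le4n,\qquad\mathbb E\sup_{b\in G}\langle Z,b\rangle=\mathbb E\|\Sigma^{1/2}Z\|\le C\ell.\tag{12}$$
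Put $g=\Sigma^{1/2}\nabla H_h(z)$. Then $g\in G$ and $\mathbb Eg=\Sigma^{1/2}\nabla\bar f(w)$.

For the analysis, generate all $J$ levels. Write $e_j=s_j-A_jg$ and $r_j=g-b_{j-1}\in2G$. Then
$$\tilde b_j-g=\beta_j+m_j^{-1}A_j^\top e_j,\qquad\beta_j:=(m_j^{-1}A_j^\top A_j-I)r_j.\tag{13}$$
Let $\mathcal E$ be the event that the following hold for every $j$:

1. $\|e_j\|_\infty\le\delta$, and all rows of $A_j$ have length at most $C\sqrt{n\ell}$.
2. $\sqrt{m_j}|r|\le|A_jr|+C\ell$ for all $r\in2G$.
3. $\|\beta_j\|_\nu\le C\ell^2|r_j|/\sqrt{m_j}$.

We claim that $\mathbb P(\mathcal E^c)\le Cn\delta$. By Lemma 2 and (12), each response error has second moment at most $Cn^4/\Theta\le\delta^3$. Chebyshev's inequality and Gaussian tails give item 1. Item 2 follows from (F3) and (12).

For item 3, note that $A_j$ is independent of $r_j$. Conditionally on $r_j$, the vector $\beta_j$ has the law of
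$$\Bigl(\frac{|\gamma|^2}{m_j}-1\Bigr)r_j+\frac{|\gamma|\,|r_j|}{m_j}Z^\perp.$$
Here $\gamma\sim N(0,I_{m_j})$, and $Z^\perp$ is an independent standard Gaussian on $r_j^\perp$. By (8) and Gaussian concentration, outside probability $C\delta$,
$$\bigl||\gamma|^2/m_j-1\bigr|\le C\ell/\sqrt{m_j},\qquad|\gamma|\le C\sqrt{m_j\ell},\qquad\|Z^\perp\|_\nu\le C\ell.$$
This proves the claim.

On $\mathcal E$, the vector $g$ is feasible in (6). For $1\le j<J$ we thus have $|A_j(b_j-g)|\le2\delta\sqrt{m_j}$ and $\|b_j-g\|_\nu\le2\|\tilde b_j-g\|_\nu$. Item 2 gives the first bound below. Items 1 and 3 and (13) then give the second:
$$|b_j-g|\le C\ell\,2^{-j/2}\quad(0\le j<J),\qquad\|b_j-g\|_\nu\le C\ell^32^{-j}\quad(0\le j\le J).$$
In particular, the threshold $C_\star\ell^3$ is never exceeded on $\mathcal E$. By (8), $|b_J-g|\le C\sqrt n\,\ell^32^{-J}$. Since $2^J>Q/2$,
$$\mathbb E[|\widehat g|^21_{\mathcal E}]=\sum_{j=1}^J2^j\,\mathbb E[|b_j-b_{j-1}|^21_{\mathcal E}]\le CJ\ell^2+C\ell^6\frac nQ.$$
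The threshold also ensures $|\widehat g|\le C\sqrt n\,\ell^3$ on $\mathcal E^c$. The second-moment bound follows.

The level is independent of $\mathcal E$, so telescoping gives $\mathbb E[\widehat g1_{\mathcal E}]=\mathbb E[\tilde b_J1_{\mathcal E}]$. Moreover, $\mathbb E\beta_J=0$ and $\mathbb E|\beta_J|^2\le Cn$. By (13),
$$\mathbb E(\widehat g-g)=\mathbb E[(\widehat g-g-\beta_J)1_{\mathcal E^c}]+m_J^{-1}\mathbb E[A_J^\top e_J1_{\mathcal E}].$$
By Cauchy–Schwarz and item 1, its length is at most $Cn\ell^3\sqrt\delta$. ∎

### Proofs of Theorem 1 and Corollary 1

Condition on $x_k$ and fix $u\in Y$. Let $\pi$ be uniform on $(1-1/T)u+Y/T$, and let $u'$ be its mean. Then $D(\pi\|\mu_1)\le n\log T$ and $\|u'-u\|\le1/T$. The update rule gives
$$\alpha\langle d_t,y_t-u'\rangle=D(\pi\|\mu_t)-D(\pi\|\mu_{t+1})+\log\int e^{-\alpha\langle d_t,y-y_t\rangle}d\mu_t.$$
By Jensen's inequality, the last term is at most $\Lambda_{\nu_t}(-\alpha\widehat g_t)$. For a sufficiently small constant in (3), the bound $\alpha\|\widehat g_t\|_{\nu_t}\le\alpha C_\star\ell^3$ allows us to apply (9). By Lemma 3, the last term has expectation at most $C\alpha^2\ell^8n/Q$.

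By (2) and (4), $|\Sigma_t^{-1/2}(y_t-u')|\le2n$. Replacing $d_t$ by $\nabla\bar f(w_t)$ therefore changes the expected inner product by at most $Cn^2\ell^3\sqrt\delta=C\ell^3/T^2$. Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\langle\nabla\bar f(w_t),y_t-u\rangle\le\frac{n\ell}{\alpha T}+\frac{C\alpha\ell^8n}Q+\frac{C\ell^3}T\le\frac{C\ell^5n}{\sqrt{QT}}.\tag{14}$$

Define
$$\bar g=\frac1T\sum_{t=1}^T\mathbb E[\nabla\bar f(w_t)\mid x_k].$$
This is an average of gradients of $f$ at points within distance $1/2+2\rho\le1$ of $x_k$. Hence $\bar g\in\partial_1f(x_k)$. By Definition 1 and convexity of $\mathcal X$, some $u\in Y$ satisfies $\langle\bar g,x_k-u\rangle\ge\operatorname{gap}_1(x_k)/2$.

This comparator depends only on $x_k$, because $\bar g$ averages over all randomness in the inner loop. Thus (14) applies to it. Integration along the segments $[x_k,y_t]$ yields
$$\mathbb E[\bar f(x_{k+1})\mid x_k]-\bar f(x_k)=\frac1T\sum_{t=1}^T\mathbb E\langle\nabla\bar f(w_t),y_t-x_k\rangle\le\frac{C\ell^5n}{\sqrt{QT}}-\frac12\operatorname{gap}_1(x_k).$$
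Sum over $k$ and use $\bar f(x_0)-\inf_{\mathcal X}\bar f\le\Delta+4\rho$. This proves Theorem 1.

For the corollary, take
$$\rho=\epsilon/32,\qquad K=1+\lfloor8\Delta/\epsilon\rfloor,\qquad T=\lceil Cn^2\lambda^{10}/(Q\epsilon^2)\rceil.$$
The expected gap is then at most $\epsilon$. The expected number of evaluations is $KTJ$, with $J\le C\lambda$. Undoing the normalization replaces $\epsilon$ by $\epsilon/L$ and $\Delta$ by $\Delta/(L\eta)$. ∎

## Appendix C: Proofs of the Lower Bound

### Proof of Lemma 4

Fix $P$. Put $\tau=\delta^{3P}$, $N_P=\lceil\tau^{-C}\rceil$ and $\kappa_P=\log N_P$, with $C$ large. Draw independent standard Gaussian vectors $z_1,\dots,z_{N_P}\in\mathbb R^m$. Let $\phi$ be the density of $N(0,I_P/m)$. For an $m\times P$ matrix $V$ with orthonormal columns, put
$$\psi_V(y)=\frac1{2N_P}\sum_i\bigl[\phi(y-V^\top z_i)+\phi(y+V^\top z_i)\bigr].$$
Its expectation is the density $\bar\psi$ of $N(0,(1+1/m)I_P)$.

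Both $\phi$ and $|\nabla\phi|$ are bounded by $1/\tau$. With probability at least $0.9$, the average of the $|z_i|$ is at most $10\sqrt m$. In that case, $\psi_V(y)-\bar\psi(y)$ is $C\tau^{-2}$-Lipschitz in $(V,y)$.

The pairs $(V,y)$ with $\|y\|_\infty\le1/\delta$ have a $c\tau^3$-net of logarithmic size at most $CmP\log(1/\tau)\le C\tau^{-2}$. At each net point, Hoeffding's inequality bounds the probability of a deviation above $\tau/2$ by $2e^{-N_P\tau^4/2}$. Thus, with probability at least $0.8$,
$$|\psi_V(y)-\bar\psi(y)|\le\tau\quad\text{for all }V\text{ and all }\|y\|_\infty\le1/\delta.\tag{15}$$

For fixed $x\ne0$, the inequality $\max_i|\langle z_i,x\rangle|\le2\sqrt{\kappa_P}|x|$ fails with probability at most $2/N_P$. By Markov's inequality, we can fix the $z_i$ so that (15) holds and this inequality fails for $x=Z$ with probability at most $20/N_P\le\delta$.

Make such a choice $z_i^{(P)}$ for each $P$, and define
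$$\|x\|_\sharp=\max\Bigl\{|x|,\ \max_{P,i}\frac{|\langle z_i^{(P)},x\rangle|}{2\sqrt{\kappa_P}}\Bigr\}.$$
A union bound proves (a).

For (b), let $z$ be uniform on $\{\pm z_i^{(P)}\}$, and put $\zeta'=z+Z/\sqrt m$. Define
$$\zeta=\frac{z+m^{-1/2}Z\,1\{|Z|^2\le4\kappa_Pm\}}{2\sqrt{\kappa_P}},\qquad\sigma^2=\frac{1+1/m}{4\kappa_P}.$$
The vector $\zeta$ is symmetric and has dual norm at most $2$. It equals $\zeta'/(2\sqrt{\kappa_P})$ except with probability $2me^{-2\kappa_P}\le\delta$.

Fix the randomness of the measuring procedure. We may assume that it makes exactly $P$ orthonormal measurements. Let $V(y)$ be the matrix of directions it selects along the transcript $y$.

Adaptive orthonormal measurements of $Z$ are independent standard normals. Conditioning on $z$ and averaging therefore shows that the transcript on $\zeta'$ has density $\psi_{V(y)}(y)$. On $\sqrt{1+1/m}\,Z$, its density is $\bar\psi(y)$. By (15) and Chebyshev's inequality,
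$$\int(\bar\psi(y)-\psi_{V(y)}(y))_+\,dy\le2P\delta^2+(2/\delta)^P\tau\le3\delta.$$
Adding the truncation probability proves (b). ∎

### Proof of Theorem 2

Normalize $L=\eta=1$ and $x_0=0$. In this proof, set
$$\delta=e^{-5\lambda},\qquad d=\lceil C\lambda\rceil,\qquad K=\lfloor c_1\Delta/\epsilon\rfloor,\qquad m=n-Kd.$$
We take $c_1$ small. The hypotheses then give $K\ge c_1\Delta/(2\epsilon)\ge1$ and $m\ge n/2\ge d$.

*Step 1: the instances.* Write $y=(y_0,\dots,y_K)\in\mathbb R^m\times(\mathbb R^d)^K$, and use the norm
$$\|y\|=\|y_0\|_\sharp+\sum_{k=1}^K|y_k|.$$
It does not depend on $Q$. Write $\|y_k\|$ for the norm of block $k$. Let $\bar y_k$ be its radial retraction onto the ball of radius $30$. This retraction is $2$-Lipschitz.

For $1\le k\le K$, independently draw $\theta_k\sim N(0,I_m/m)$ and a uniform unit vector $\omega_k\in\mathbb R^d$. Call the draw *regular* if $\|\theta_k\|_\sharp=|\theta_k|\in[1/2,2]$ for every $k$. Define
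$$t_k=\langle\theta_k,\bar y_0\rangle,\qquad s_k=\langle\omega_k,\bar y_k\rangle,\qquad s_0=10.$$
With the ramps $\varphi_a(t)=\min\{1,(t-a)_+\}$, define the gates
$$w_k=\varphi_6(s_{k-1})\Bigl[1-\varphi_5\bigl(\max_{l\ge k}s_l\bigr)\Bigr].$$
A nonzero $w_k$ requires $s_{k-1}>6$ and $s_l<6$ for all $l\ge k$. Hence at most one gate is nonzero at any point. Put
$$\Phi=A\sum_{k=1}^K(s_k-1)_++\sum_{k=1}^Kw_k\bigl[t_k+\varphi_1(t_k)(s_k+30)\bigr],\qquad\Psi=\sum_{k=0}^K(\|y_k\|-20)_+.$$

For a regular draw, the brackets are bounded by $120$. A sum of $C$-Lipschitz functions, at most one of which is nonzero at each point, is $2C$-Lipschitz. We may therefore fix an absolute constant $A$ such that $\Phi$ increases in $s_k$ at rate at least one wherever $s_k>1$. Then $\Phi$ has an absolute Lipschitz constant $C_4$. Set $A'=23(C_4+1)$.

Given $Q$, let $P=\min\{Q+1,m\}$. A sample $\xi$ consists of independent copies $\zeta_1,\dots,\zeta_K$ of the vector in Lemma 4. Every client uses
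$$F(y,\xi)=\frac1{C_5}\Bigl[\beta(A'\Psi-\Phi)+\sum_{k=1}^Kw_k\langle\zeta_k,\bar y_0\rangle\Bigr].\tag{16}$$
Choose the absolute constant $C_5\ge1$ so that $F$ is $1$-Lipschitz for all regular draws and all $0<\beta\le1$. Take $\beta=80C_5\epsilon\le1$. Then $f=80\epsilon(A'\Psi-\Phi)$, and $f(0)-\inf f\le CK\epsilon\le\Delta$. Regular draws thus satisfy Assumption 1.

*Step 2: stationary points require the last key $\omega_K$.* We show that, for a regular draw,
$$s_K(y)<3\quad\Longrightarrow\quad\operatorname{gap}_1(y)\ge4\epsilon.\tag{17}$$
It suffices to find a unit vector along which $A'\Psi-\Phi$ decreases at rate at least $1/20$ throughout the open ball $B$ of radius $2$ about $y$.

Each direction below moves one block $y_k$ toward a target $y^*$ with $\|y^*\|\le16$. Let $y'\in B$. Since $\|y'_k+y^*-y_k\|<20$, convexity shows that the derivative of $\Psi$ at $y'$ along $y^*-y_k$ is at most $-(\|y_k'\|-20)_+$. In particular, it is nonpositive.

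If some block has $\|y_k\|>23$, use the target $0$. The function $\Psi$ then decreases at rate at least $(\|y_k\|-22)/\|y_k\|\ge1/23$. This suffices by the choice of $A'$.

Otherwise, the retractions are the identity on $B$, and every target is within distance $39$ of its block. Let $l<K$ be the largest index with $s_l(y)\ge3$.

If $s_l(y)\le9$, then $l\ge1$ and $s_l>1$ on $B$. Moving $y_l$ toward $16\omega_l$ increases $\Phi$ at rate at least $7/39$.

If $s_l(y)>9$, put $k=l+1$. On $B$ we have $s_l>7$ and $s_j<5$ for $j\ge k$. Hence $w_k=1$ and all other gates vanish. There are two cases.

- If $t_k(y)\ge6$, then $\varphi_1(t_k)=1$ on $B$. Moving $y_k$ toward $16\omega_k$ increases $\Phi$ at rate at least $13/39$.
- If $t_k(y)<6$, move $y_0$ toward $16\theta_k/|\theta_k|$. This increases $t_k$, and hence $\Phi$, at rate at least $2/39$.

This proves (17).

*Step 3: progress under Gaussian noise.* For now, replace all noise vectors by independent copies of $\sigma Z$. Let
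$$N_1=\Bigl\lfloor\frac{c_2m^2\sigma^2}{\beta^2\lambda}\Bigr\rfloor\ge\frac{cn^2}{P\epsilon^2\lambda^2},\qquad N=KN_1,$$
where $c_2$ is small. The floor is positive because $\epsilon\le c$. Also $NK\le e^{4\lambda}$.

Stop the method if it requests an $N$th evaluation. Otherwise, count its output as one more query. Divide the queries into $K$ consecutive phases of length $N_1$. Call a query in phase $k$ *early* if $t_l>1$ or $s_l>1$ for some $l\ge k$.

In an auxiliary experiment, answer queries in phase $k$ by (16) with $\varphi_1(t_k)$ and all $s_l$, $l\ge k$, replaced by zero. The two experiments agree until the first early query. It is therefore enough to bound the probability of an early query in the auxiliary experiment.

Fix $k$. Condition on the method's randomness and on all vectors $\theta_l,\omega_l,\zeta_l$ with $l<k$, including those in every sample. The earlier phases are now determined. Each answer in phase $k$ is a known quantity plus a linear measurement of $\zeta_k-\beta\theta_k$ for the sample being evaluated.

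Orthogonalize this measurement against earlier ones on the same sample. It is then either redundant or equivalent to observing $\beta\langle\theta_k,v\rangle+\sigma\gamma$, where $|v|=1$ and $\gamma$ is a fresh standard normal. The posterior of $\theta_k$ is thus Gaussian with covariance $\Gamma\preceq I/m$. Its mean $\widehat\theta$ starts at zero and changes by a fresh standard normal times the predictable vector
$$\frac{\beta\Gamma v}{\sqrt{\sigma^2+\beta^2v^\top\Gamma v}}.$$
This vector has length at most $b:=\beta/(m\sigma)$.

We use the hyperbolic-cosine argument of [21]. Convexity of $t\mapsto\cosh\sqrt t$ gives
$$\cosh|u+v|+\cosh|u-v|\le2\cosh|u|\cosh|v|.$$
For every $a>0$, the process $\cosh(a|\widehat\theta_j|)e^{-ja^2b^2/2}$ is therefore a supermartingale. The maximal inequality, optimized over $a$, gives
$$\mathbb P\Bigl(\max_{j\le N_1}|\widehat\theta_j|\ge\frac1{60}\Bigr)\le2\exp\Bigl(-\frac1{7200N_1b^2}\Bigr)\le2\delta.$$

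While $|\widehat\theta|<1/60$, the next value of $t_k$ is conditionally Gaussian with mean at most $1/2$ and variance at most $900/m$. It exceeds one with probability at most $e^{-cm}\le\delta$.

The vectors $\theta_l$ with $l>k$ and $\omega_l$ with $l\ge k$ are independent of the queries in this phase. Each makes a given query early with probability at most $e^{-cd}\le\delta$. Altogether, an early query occurs with probability at most $CNK\delta$. If none occurs, any output has $s_K\le1$.

*Step 4: return to bounded noise.* Condition on all $\theta_k$ and $\omega_k$. An evaluation of (16) is then a linear measurement of at most one noise vector. Each noise vector receives at most $P$ linearly independent measurements.

Replace the at most $NK$ noise vectors one at a time, treating the others as internal randomness. By Lemma 4, the law of the transcript changes by at most $4NK\delta$ in total variation. The probability of an irregular draw is at most $K(m\delta+2e^{-cm})$. All exceptional probabilities together are at most $Ce^{-\lambda}\le1/4$.

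By (17), with probability at least $3/4$, the draw is regular and the method either makes at least $N$ evaluations or returns a point with gap at least $4\epsilon$. On each regular instance, a method with expected gap at most $\epsilon$ returns such a point with probability at most $1/4$. Hence some regular instance forces at least $N/2$ evaluations in expectation. Finally,
$$\frac N2\ge\frac{c\,n^2\Delta}{\min\{Q,n\}\,\epsilon^3\lambda^2}.$$
Undoing the normalization proves the theorem. ∎

## References

[1] Q. Dang and B. Li, "Federated zeroth-order optimization with direction aggregation and variance reduction," arXiv:2610.11821, 2026.

[2] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

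[4] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[5] G. Buzaglo and G. Kornowski, "Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints," arXiv:2610.13787, 2026.

[6] H. Zhang et al., "Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls," arXiv:2610.00275, 2026.

[7] D. Janz, E. M. El Mhamdi, and A. Akhavan, "High-probability zeroth-order online convex optimisation beyond Euclidean geometry," arXiv:2509.21484.

[8] Y. Wang, S. Du, S. Balakrishnan, and A. Singh, "Stochastic zeroth-order optimization in high dimensions," *AISTATS*, 2018.

[9] H. Cai, D. McKenzie, W. Yin, and Z. Zhang, "Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling," *SIAM J. Optim.*, vol. 32, 2022.

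[10] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[11] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," *COLT*, 2018.

[12] S. Mendelson, E. Milman, and G. Paouris, "Generalized dual Sudakov minoration via dimension-reduction: A program," *Studia Math.*, vol. 244, 2019.

[13] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[14] A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[15] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[16] R. Eldan and J. Lehec, "Bounding the norm of a log-concave vector via thin-shell estimates," in *Geometric Aspects of Functional Analysis*, Springer, 2014.

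[17] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: Optimal bounds up to polylog," arXiv:2510.20511.

[18] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, vol. 35, 2025.

[19] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[20] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, Amer. Math. Soc., 2014.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
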